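# Denoising Based Gradient Estimation for Query Optimal Blackbox Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary attacks use a model of the gradient to save *label queries*. Compression uses a model of the data to save *bits*. We prove that the two costs agree, up to constant factors and a polylogarithmic additive term, and that this optimum is reached in polynomial time given a denoiser.

We first turn an arbitrary denoiser into a label-only gradient estimator. Its query count is asymptotically at most $\pi/2$ times the denoiser's diffusion training loss, and this constant is sharp. With the Bayes denoiser, the estimator is near-optimal for **every** gradient distribution among **all** adaptive estimators.

We then give a complete attack, **Denoise-BA**, for curved and possibly nonconvex decision boundaries. Under a regularity condition, its cost is the code length of the optimal perturbation direction under the attacker's prior. Conversely, every label-only attack is matched up to constants, on all regular models simultaneously, by Denoise-BA with a suitable prior.

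## 1 Introduction

Blackbox attacks and lossy compression both describe a high-dimensional vector through binary answers. A compressor may compute any function of the vector. An attacker at a decision boundary learns only on which side of a hyperplane the gradient lies. This paper compares the two through the following questions: *How many label queries can a model of the gradient save? Which nonlinear projection achieves that saving efficiently?*

The motivation is the query cost of boundary attacks. Li et al. (2021) proposed NonLinear-BA, which draws its probes from a generative model. They showed that some nonlinear projections improve a curvature term in their cosine similarity bound, and left open how to find good ones efficiently with guarantees. Their bounds describe one averaging estimator, so they do not determine what an arbitrary attack could achieve.

In this work, the nonlinear map is applied to the answers. We use labels to manufacture a Gaussian-noised copy of the unknown gradient, which is the input on which a diffusion model is trained. Denoising this copy improves the current estimate, and a better estimate makes the next reduction of noise cheaper. The costs add up to the training loss.

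**Contributions:** (1) We convert any denoiser into a gradient estimator at the sharp rate of $\pi/2$ queries per unit of loss, with no accuracy or smoothness assumption on the denoiser. (2) We show that the rate-distortion function characterizes the query complexity of gradient estimation for every distribution. (3) We give an exponential separation from averaging estimators, and show that a generator cannot replace the denoiser if one-way functions exist. (4) We extend the characterization to the whole attack.

**Related Work:** Boundary attacks began with Brendel et al. (2018). HSJA (Chen et al., 2020), QEBA (Li et al., 2020) and NonLinear-BA average signed probes. GeoDA (Rahmati et al., 2020) searches along estimated normals and converges under bounded curvature. Our attack uses a damped form of that iteration. Without a prior, the worst-case cost of estimating a gradient direction in $\mathbb R^m$ from comparisons is $\Theta(m\log(1/\varepsilon))$ (Tao et al.).

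The closest guarantees come from compressed sensing. For a Lipschitz generator with $n$ latent variables, Liu et al. (2020) use $\tilde O(n/\varepsilon)$ nonadaptive signs, without a general efficient decoder. Baraniuk et al. (2017) recenter their measurements to obtain exponential error decay for sparse signals. Jalal et al. (2021) prove instance optimality for real-valued measurements by posterior sampling. Posterior sampling can be intractable even when a diffusion model is available (Gupta et al., 2024). We know of no earlier efficient label-only method that is near-optimal for every prior.

Several of our ideas have precedents. Message passing relates measurement counts to denoising risk (Donoho et al., 2013; Metzler et al., 2016). Theis et al. (2022) compress by simulating a diffusion, and Ohayon et al. (2025) do so by selecting noise aligned with the residual. We also use the I-MMSE identity (Guo et al., 2005), and Lemma 4 adapts Q-aggregation (Dai et al., 2012).

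## 2 Problem Definition

**Boundary-Based Blackbox Attack.** Place the target image at $0\in\mathbb R^m$, with $m\ge2$. The model has a difference function $S$ with $S(0)<0$. A label query tells whether $x$ is adversarial, that is, whether $S(x)\ge0$. The attacker knows an adversarial image $x_{src}$ of norm $R$ and seeks the nearest adversarial point $x^*$. Write $d^*=\|x^*\|$ and $g^*=x^*/d^*$. Norms are Euclidean, and $C$ denotes a large universal constant that may change between uses.

**Gradient Estimation.** At a boundary point $x$, let $g=\nabla S(x)/\|\nabla S(x)\|$. A *sign query with tolerance $\omega$* returns $\operatorname{sgn}\langle g,u\rangle$ if $|\langle g,u\rangle|>\omega\|u\|$, and either sign otherwise.

One label implements this query. Suppose $\nabla S$ is $\beta$-Lipschitz, $r\le\omega\|\nabla S(x)\|/(4\beta)$, and bisection has found $\tilde x$ within $\omega r/2$ of $x$. By Taylor's theorem, the label of $\tilde x+ru/\|u\|$ is a valid answer. Our algorithms need only inverse polynomial $\omega$, and our lower bounds hold for $\omega=0$.

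We measure error by $\|g-\hat g\|^2$, which bounds $1-\cos^2\angle(g,\hat g)$. The number of queries is $B$.

**Definition 1 (Denoiser and Loss).** A denoiser is any measurable map $(t,y)\mapsto D_t(y)\in\mathbb R^m$. With $Z\sim N(0,I)$, set
$$r_t(g)=\mathbb E\|g-D_t(g+Z/\sqrt t)\|^2,\qquad L_T(g)=\int_0^T r_t(g)\,dt .$$
The *exact denoiser* $D^P_t(y)$ of a distribution $P$ on the unit sphere is the mean of the probability measure proportional to $e^{-t\|x-y\|^2/2}P(dx)$.

The quantity $L_T/2$ is the continuous-time diffusion loss of Kingma et al. (2021).

## 3 Denoise-BA: Denoising-Based Boundary Blackbox Attack

We use three subroutines, analyzed in Appendix A.

- **Measure.** Fix a Gaussian vector $u_0$, oriented so that $s_0=\langle g,u_0\rangle>0$. Bisection finds $\langle g,v\rangle/s_0$ for any given $v$. The scale $s_0$ stays unknown.
- **Select.** From a list of directions, return a unit vector $e$ that is nearly the closest to $g$. Also return estimates $\hat\sigma$ and $\hat c$ of the sine and cosine of $\angle(g,e)$.
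- **Probe$(e,k)$.** Draw $u_1,\dots,u_k\sim N(0,I-ee^{\mathsf T})$ and return $V=k^{-1/2}\sum_i\operatorname{sgn}\langle g,u_i\rangle\,u_i$.

**Denoising-Based Gradient Estimation (Algorithm 1).** The inputs are $D$, $T\ge2$ and $\delta,\eta\in(0,1/10]$. Put $M=CmT/(\delta\eta)$ and $\ell=\ln M$. Let $J$ be the least integer with $(1+\delta)^{J-2}\ge T$. Draw $U$ uniformly from $[0,1]$ and set
$$t_0=0,\qquad t_j=T(1+\delta)^{j+U-J}\quad(0<j<J),\qquad t_J=T.$$
For every guess $s$ of $s_0$ in a grid of spacing $M^{-C}$ on $(0,M]$, keep a vector $\theta^s$, initially zero. Run Select on one arbitrary direction. Then, for $j=0,\dots,J-1$:

1. Stop if $\hat\sigma\le1/M$. Otherwise set $\tau=(1+\delta)(t_{j+1}-t_j)$ and
$$k=\Big\lceil\tfrac\pi2\big((1+2\delta)\hat\sigma\sqrt\tau+C\sqrt\ell\big)^2\Big\rceil .$$
2. Let $V=\text{Probe}(e,k)$. Draw $v\sim N(0,I-ee^{\mathsf T})$ and $N,N'\sim N(0,1)$. Measure $e$, $V$ and $v$.
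3. With $p^\perp=(-p_2,p_1)$, consider
$$\sigma=\sqrt{1-\langle g,e\rangle^2},\qquad p=\frac{(\langle g,V\rangle,\langle g,v\rangle)}{\sigma},\qquad b=\sqrt\tau\sigma+N',$$
$$q=\frac{bp+\sqrt{\|p\|^2-b^2}\,p^\perp}{\|p\|^2},\qquad
\Delta=\sqrt\tau\big[(\sqrt\tau\langle g,e\rangle+N)e+q_1V+q_2v\big].\tag{1}$$
For each $s$, evaluate $\Delta$ with the three inner products replaced by $s$ times their measurements. Add the result to $\theta^s$, or add zero if it is undefined.
4. Draw $Z\sim N(0,I)$ and put $t=t_{j+1}$. Run Select on the directions of
$$D_t(y^s),\qquad y^s=\frac{\theta^s+\sqrt{\delta(1+\delta)t}\,Z}{(1+\delta)t}.$$

The output is $\hat g=\hat c\,e$. Throughout, the zero vector is given an arbitrary direction.

**Search the Boundary.** The attack keeps a guess $a$ of $g^*$ in a closed convex subset $\Omega$ of the unit ball. A fixed bisection rule maps $a$ to a boundary point $x(a)$ with unit normal $\nu(a)$. The default rule bisects the segment from $0$ to $2Ra/\|a\|$ if that endpoint is adversarial, and the segment from $0$ to $x_{src}$ otherwise.

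**Move and Denoise (Algorithm 2, Denoise-BA).** The inputs are $D^P$, $\Omega$, $\kappa\ge1$, $\Lambda\ge1$ and $\varepsilon\in(0,1)$. Put
$$\lambda=\kappa^{-3},\quad \gamma=\kappa^{-4}/2,\quad K=\lceil4/\gamma\rceil,\quad \delta=\gamma^2/144,\quad M=Cm\kappa^8\Lambda/\varepsilon^2 .$$
Let $t_j=2^{j/K}$, and let $J$ be the first index with $t_J\ge\Lambda/\varepsilon^2$. Start from any $a_0\in\Omega$. For $j=1,\dots,J$:

1. At $x(a_{j-1})$, with a fresh $u_0$, run Select on the direction of $a_{j-1}$.
2. Take $k=\lceil\pi t_j(K+1)^2\hat\sigma^2\rceil$ and $\hat\nu=\hat ce+\hat\sigma\sqrt{\pi/(2k)}\,\text{Probe}(e,k)$. If $\hat\sigma\le M^{-2}$, take $\hat\nu=\hat ce$ instead.
3. Put $y=(1-\lambda)a_{j-1}+\lambda\hat\nu$ and solve
$$y'+K D^P_{t_j}(y')=(K+1)y.\tag{2}$$
Let $a_j$ be the projection of $D^P_{t_j}(y')$ onto $\Omega$.

The output is the adversarial endpoint of a final search for $x(a_J)$.

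## 4 Denoising-Based Gradient Estimation Analysis

### 4.1 Gradient Estimator with an Arbitrary Denoiser

**Theorem 1 (Queries Are Bounded by the Training Loss).** For every denoiser and every unit vector $g$, Algorithm 1 satisfies
$$\mathbb E B\le(1+C\delta)\frac\pi2L_T(g)+\frac{C\ell^3}{\delta^3},\qquad
\mathbb E\|g-\hat g\|^2\le(1+C\delta)\,r_T(g)+\eta .$$
It uses $M^{O(1)}$ arithmetic operations and denoiser calls. No estimator has these guarantees with a constant smaller than $\pi/2$.

*Proof sketch.* The probe answers do not affect the noise orthogonal to $g$ and $e$. Formula (1) repairs the remaining two coordinates, so $\Delta$ is exactly $N(\tau g,\tau I)$. This takes about $\frac\pi2\tau\sin^2\angle(g,e)$ probes. Every repair depends on the same unknown number $s_0$, which we enumerate. Summing over stages gives the loss. The full proof is in Appendix B.

*Remark.* The theorem identifies the training objective for a nonlinear projection. Each unit of excess denoising loss costs at most about $\pi/2$ further queries.

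### 4.2 Gradient Estimation Based on Different Priors

For a distribution $\mu$ of unit gradients, the rate-distortion function in nats is
$$\mathcal R_\mu(\varepsilon)=\inf\{I(g;\tilde g):\ g\sim\mu,\ \mathbb E\|g-\tilde g\|^2\le\varepsilon^2\}.$$

**Theorem 2 (Optimality for Every Distribution).** Let $g\sim\mu$, $\varepsilon\in(0,1)$, $\alpha\in(0,1]$ and $\mathcal R=\mathcal R_\mu(\varepsilon)$.

(a) Every estimator with mean squared error at most $\varepsilon^2$ has $\mathbb EB\ge\mathcal R/\ln2$.

(b) Run Algorithm 1 with $D^\mu$, $T=2(\mathcal R+1)/(\alpha\varepsilon^2)$ and $\eta=\delta\varepsilon^2$. Its mean squared error is at most $(1+C\delta)(1+\alpha)\varepsilon^2$, and
$$\mathbb EB\le(1+C\delta)\,\pi\Big(1+\frac1\alpha\Big)(\mathcal R+1)+\frac C{\delta^3}\log^3\frac m{\alpha\delta\varepsilon}.$$

The proofs for this subsection are in Appendix C. We can now answer the two opening questions.

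**How many label queries can a model of the gradient save?** Take $\alpha=1$ and a small constant $\delta$. If any estimator reaches error $\varepsilon^2$ with $B$ queries, ours reaches $2.1\varepsilon^2$ with $4.4B+O(\log^3(m/\varepsilon))$ expected queries.

For example, suppose gradients lie within $\varepsilon<1/2$ of the image of the unit ball of $\mathbb R^n$ under an $L$-Lipschitz generator. A net of that ball gives $\mathcal R_\mu(2\varepsilon)\le n\ln(1+2L/\varepsilon)$. Hence $O(n\log(1+L/\varepsilon)+\log^3(m/\varepsilon))$ queries give error $O(\varepsilon^2)$.

**Which nonlinear projection achieves that saving efficiently?** The denoiser does. Averaging generated probes does not, and in general neither does any other efficient use of a generator.

**Proposition 1 (Limits of Averaging).** If $\hat g$ lies in the span of $B$ vectors drawn independently of $g$, then $\mathbb E\cos^2\angle(g,\hat g)$ is at most the sum of the $B$ largest eigenvalues of $\mathbb E\,gg^{\mathsf T}$.

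This covers the estimators of HSJA, QEBA and NonLinear-BA, whatever the projection. If $g$ is a random signed coordinate vector, they need $\Omega(m)$ queries for constant cosine similarity. Theorem 2 needs $O(\log^3m)$, and the denoiser is a softmax.

**Proposition 2 (Limits of Generators).** Assume one-way functions exist, and fix $\zeta>0$. There is a polynomial-time generator of unit gradients using $\lceil m^\zeta\rceil$ random bits for which every polynomial-time estimator with at most $B$ queries has $\mathbb E\cos^2\angle(g,\hat g)\le C(B+1)/m$ for all large $m$.

### 4.3 The Complete Attack

On a curved boundary the normals change along the attack. The next result needs a prior only for the optimal direction $g^*$.

**Definition 2 (Regular Model).** A model is *$\kappa$-regular on $\Omega$* if $g^*\in\Omega$ and, for all $a\in\Omega$,
$$\langle\nu(a)-a,\,g^*-a\rangle\ge\kappa^{-1}\|g^*-a\|^2,\qquad\|\nu(a)-a\|\le\kappa\|g^*-a\| .$$

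**Theorem 3 (Query Complexity of the Attack).**

(a) Suppose the model is $\kappa$-regular on $\Omega$ and $P\{x:\|x-g^*\|\le\varepsilon\}\ge e^{-\Lambda}$. With probability at least $0.9$, Denoise-BA achieves $\|a_J-g^*\|\le C\kappa^C\varepsilon$ using
$$C\kappa^C(\Lambda+\log^3M)$$
sign queries and $C\kappa^4\log M$ boundary searches. It uses $M^{O(1)}$ arithmetic operations, projections onto $\Omega$ and denoiser calls.

(b) For every randomized attack with at most $B$ label queries, there is a single distribution $P$ with the following property. On every model where the attack's output direction is within $\varepsilon$ of $g^*$ with probability at least $1/2$,
$$P\{x:\|x-g^*\|\le\varepsilon\}\ge2^{-B-1}.$$

*Proof sketch.* For (a), an exact step toward $\nu(a)$ contracts the distance to $g^*$. Equation (2) removes the probe noise while almost preserving this contraction. Each scale pays only for its own increment of code length, and these increments telescope. For (b), run the attack on random answers. See Appendix D.

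**Proposition 3 (Examples of Regular Models).**

(a) Suppose $\|\nabla S(0)\|=1$, $\nabla S$ is $\beta$-Lipschitz on the ball of radius $3R$, and $\beta R\le1/200$. With the default search, the model is $2$-regular on the whole unit ball. If $\|a-g^*\|<1/8$, then $\|x(a)\|\le(1+4\|a-g^*\|^2)d^*$. Conversely, for $\varepsilon\le1$, every adversarial $x$ with $\|x\|\le(1+\varepsilon^2)d^*$ has direction within $2\varepsilon$ of $g^*$.

(b) Suppose $S$ is $C^2$ near $x^*$, $\nabla S(x^*)\ne0$, and $x^*$ satisfies the second-order sufficient condition for minimizing the norm. Let $x(a)$ be the crossing near $x^*$ of the ray through $a$. Then the model is $\kappa$-regular near $g^*$ for some $\kappa$.

**Corollary 1 (Universality).** Let $\varepsilon$ be below a universal constant. For every attack with at most $B$ queries there is a prior $P$ such that the following holds on all models of Proposition 3(a). If the attack finds an adversarial perturbation of norm at most $(1+\varepsilon^2)d^*$ with probability at least $1/2$, then Denoise-BA finds one of norm at most $(1+C\varepsilon^2)d^*$ with probability at least $0.9$, using
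$$CB+C\log^3\frac{mBR}{\varepsilon d^*}$$
label queries in total.

## 5 Conclusion

We characterized the query complexity of gradient estimation for every prior, and gave a polynomial-time estimator whose cost is the training loss of its denoiser. The characterization extends to complete attacks on regular boundaries.

The results are theoretical, and we report no experiments. They treat the denoiser as given, and Proposition 2 shows that a good efficient one need not exist. Theorem 3 requires an exact denoiser, although its prior may be misspecified. We have not optimized the additive terms, the running times or the dependence on $\kappa$.

## References

- Baraniuk, Foucart, Needell, Plan, Wootters (2017). Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inf. Theory*.
- Brendel, Rauber, Bethge (2018). Decision-based adversarial attacks. *ICLR*.
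- Chen, Jordan, Wainwright (2020). HopSkipJumpAttack. *IEEE S&P*.
- Dai, Rigollet, Zhang (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*
- Donoho, Johnstone, Montanari (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Gupta, Jalal, Parulekar, Price, Xun (2024). Diffusion posterior sampling is computationally intractable. *ICML*.
- Håstad, Impagliazzo, Levin, Luby (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*
- Jalal, Karmalkar, Dimakis, Price (2021). Instance-optimal compressed sensing via posterior sampling. *ICML*.
- Kingma, Salimans, Poole, Ho (2021). Variational diffusion models. *NeurIPS*.
- Kipnis, Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403.
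- Li, Xu, Zhang, Yang, Li (2020). QEBA: Query-efficient boundary-based blackbox attack. *CVPR*.
- Li, Li, Xu, Zhang, Yang, Li (2021). Nonlinear projection based gradient estimation for query efficient blackbox attacks. *AISTATS*.
- Liu, Gomes, Tiwari, Scarlett (2020). Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors. *ICML*.
- Metzler, Maleki, Baraniuk (2016). From denoising to compressed sensing. *IEEE Trans. Inf. Theory*.
- Ohayon, Manor, Michaeli, Elad (2025). Compressed image generation with denoising diffusion codebook models. *ICML*.
- Rahmati, Moosavi-Dezfooli, Frossard, Dai (2020). GeoDA. *CVPR*.
- Tao, Zhang, Wang, Zhang, Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.
- Theis, Salimans, Hoffman, Mentzer (2022). Lossy compression with Gaussian diffusion. arXiv:2206.08889.

## Appendix A. Analysis of the Subroutines

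An event is *rare* if its probability is $O(M^{-10})$. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $M^{-C}$, where $C$ can be made as large as needed by choosing the precision constants. The tolerance $\omega$ is negligible, and $\ell=\ln M$.

**Lemma 1 (Measure).** Outside a rare event, $M^{-10}\le s_0\le\|u_0\|\le M$. In that case, for any $v$ with $\|v\|\le M^{10}$, $O(\ell)$ queries find $\langle g,v\rangle/s_0$ with negligible error.

*Proof.* The first claim holds because $\langle g,u_0\rangle$ is standard normal before orientation and $M\ge Cm$. The ratio then lies in $[-M^{20},M^{20}]$. The query $v-zu_0$ compares it with $z$. For $z$ in this interval, the comparison is correct unless the two numbers are within $2\omega M^{31}$. Bisect on $z$. ∎

**Lemma 2 (Select).** Let $1/M\le\delta\le1/10$. Consider a list of $M^{O(1)}$ unit vectors, and let $\sigma_{\min}$ be the least sine of an angle between $g$ and a member. With $O(\ell^2/\delta^2)$ queries we obtain $e,\hat\sigma,\hat c$ such that, outside a rare event, $\sigma=\sin\angle(g,e)$ satisfies
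$$\sigma\le(1+\delta)\sigma_{\min}+\mathrm{negl},\qquad|\hat\sigma-\sigma|\le\delta\sigma+\mathrm{negl},$$
$$(\hat c-\langle g,e\rangle)^2\le3\delta\sigma^2+\mathrm{negl}.$$

*Proof.* Draw a fresh normalized Gaussian matrix $\Pi$ with $C\ell/\delta^2$ rows. By the Johnson–Lindenstrauss lemma, outside a rare event it preserves all norms within a factor $1\pm\delta/10$ on every plane spanned by $g$ and a member $x$. Since
$$\sin\angle(\Pi g,\Pi x)=\min_{z\in\mathbb R}\frac{\|\Pi(g-zx)\|}{\|\Pi g\|},$$
it preserves every such sine within a factor $1\pm\delta/4$.

Measuring the rows gives $\Pi g/s_0$ with negligible error. Let $e$ minimize the resulting estimated sine, and let $\hat\sigma$ be that estimate. This proves the first two bounds.

Orient $e$ with one query, so that $\langle g,e\rangle\ge-\omega$, and put $\hat c=\sqrt{1-\hat\sigma^2}$. The last bound follows from $(\hat c-|\langle g,e\rangle|)^2\le|\hat\sigma^2-\sigma^2|$. ∎

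**Lemma 3 (Probe).** Write $g=\langle g,e\rangle e+\sigma w$, where $w\perp e$ is a unit vector. Suppose the probe answers are $\operatorname{sgn}\langle w,u_i\rangle$.

(a) The component of $V$ in $\{e,w\}^\perp$ is standard Gaussian and independent of $(\langle w,u_i\rangle)_i$.

(b) $\mathbb EV=\sqrt{2k/\pi}\,w$, and $\mathbb E\exp\langle V-\mathbb EV,z\rangle\le\exp(\|z\|^2/2)$ for all $z$.

If $\sigma\ge M^{-3}$ and $k\le M^{10}$, the actual answers are as supposed outside a rare event.

*Proof.* The signs depend only on the $w$-components, and independent sign changes preserve the law of the other components. This gives (a). The coordinate $\langle w,V\rangle=k^{-1/2}\sum_i|\langle w,u_i\rangle|$ is a 1-Lipschitz function of $k$ standard normals. Gaussian concentration and (a) give (b). Finally, a wrong answer requires $\sigma|\langle w,u_i\rangle|\le\omega\|u_i\|$, which has negligible probability. ∎

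## Appendix B. Proof of Theorem 1

**The ideal increments are Gaussian.** Condition on the past at the start of a stage, and take $w$ and the probe answers as in Lemma 3. With true inner products, $p=(\langle w,V\rangle,\langle w,v\rangle)$. If $\|p\|>|b|$, then $\|q\|=1$ and $\langle q,p\rangle=b$. So (1) becomes
$$\Delta=\tau g+\sqrt\tau\,\big(Ne+N'w+q_1V_\perp+q_2v_\perp\big),\tag{3}$$
where $\perp$ denotes the component in $\{e,w\}^\perp$.

Define the ideal increment by (3) in all cases, taking $q=(1,0)$ when $\|p\|\le|b|$. The vector $q$ depends only on $N'$ and the $w$-components. Given these and $N$, the vectors $V_\perp$ and $v_\perp$ are independent standard Gaussians. Hence $q_1V_\perp+q_2v_\perp$ is standard Gaussian, and $\Delta\sim N(\tau g,\tau I)$ given the past.

If the algorithm stops, continue with fresh Gaussian increments. Given $U$, the sum $\theta_j$ of the first $j$ ideal increments then has law
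$$N\big((1+\delta)t_j\,g,\ (1+\delta)t_jI\big).$$

**One guess tracks the ideal sum.** Consider a stage that does not stop, and exclude rare events. Lemma 2 gives $1/(2M)\le\sigma\le(1+2\delta)\hat\sigma$. By Lemma 3(b) and the choice of $k$,
$$\|p\|\ge\langle w,V\rangle\ge\sqrt\tau\sigma+|N'|+1\ge|b|+1 .$$
All vectors in (1) have norm $M^{O(1)}$, and its denominators and radicands are at least $M^{-O(1)}$. Thus (1) is $M^{O(1)}$-Lipschitz in the three inner products, within distance $M^{-O(1)}$ of their true values.

Let $s^*$ be the grid point nearest $s_0$. By Lemma 1, $\|\theta^{s^*}-\theta_j\|$ is negligible after $j$ stages.

**The denoiser sees its training distribution.** With $\theta_j$ in place of $\theta^s$, the input in step 4 has mean $g$ and covariance
$$\frac{(1+\delta)t_j+\delta(1+\delta)t_j}{(1+\delta)^2t_j^2}\,I=\frac I{t_j}.$$
Condition on everything before $Z$ is drawn. This ideal input and $y^{s^*}$ are Gaussians with the same covariance, at least $I/M$, and negligibly different means. Their total variation distance is therefore negligible.

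Let $\sigma_j$ be the sine of the angle between $g$ and the direction selected after $j$ stages. Let $E_j$ be the event that this selection is reached and no rare event has occurred. We have $\sin^2\angle(g,x)\le\min\{1,\|g-x\|^2\}$. Lemma 2 therefore gives, for $j\ge1$,
$$\mathbb E[\sigma_j^2\mathbf 1_{E_j}\mid U]\le(1+\delta)^2r_{t_j}(g)+\mathrm{negl}.\tag{4}$$

**Queries.** Stage $j$ uses at most $(1+C\delta)\frac\pi2\tau\sigma_j^2+C\ell/\delta$ probes on $E_j$. Here $\tau\le2$ for $j=0$, and $\tau\le\delta(1+\delta)t_j$ for $j\ge1$. A change of variables gives
$$\mathbb E_U\sum_{j=1}^{J-1}t_jr_{t_j}(g)\le\frac{L_T(g)}{\ln(1+\delta)} .$$
Together with (4), this gives the main term of the theorem.

There are $J=O(\ell/\delta)$ stages, each using $O(\ell^2/\delta^2)$ other queries. The probe count never exceeds $M^4$, and rare events have total probability $O(M^{-9})$. They add $O(1)$ to the expectation.

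**Error.** On $E_J$, Lemma 2 gives
$$\|g-\hat g\|^2=\sigma_J^2+(\hat c-\langle g,e\rangle)^2\le(1+3\delta)\sigma_J^2+\mathrm{negl}.$$
An early stop without a rare event has error $O(M^{-2})$, and the error is always at most $4$. Apply (4) with $t_J=T$. The running time follows from the $M^{O(1)}$ size of the grid.

**Sharpness.** Let $g=G/\|G\|$ with $G\sim N(0,I)$. We first show that every estimator satisfies
$$m\,\mathbb E\cos^2\angle(g,\hat g)\le\tfrac2\pi\mathbb EB+1.\tag{5}$$
Given the estimator's seed and past answers, $G$ is a Gaussian restricted to a convex cone. By Prékopa's theorem, each unit marginal $X$ is 1-strongly log-concave. By the one-dimensional contraction theorem, $X=h(N)$ for a standard normal $N$ and a nondecreasing 1-Lipschitz $h$. In particular, $\operatorname{Var}X\le1$.

Let $H$ be the event that the next answer is positive, and write its probability as $1-\Phi(z)$. Here $\Phi$ and $\varphi$ are the normal distribution function and density. Then
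$$\operatorname{Cov}(X,\mathbf 1_H)\le\operatorname{Cov}(h(N),\mathbf 1_{N>z})\le\operatorname{Cov}(N,\mathbf 1_{N>z})=\varphi(z).$$
The first inequality holds because an upper tail maximizes the covariance among events of its probability. The second holds because $N-h(N)$ is nondecreasing in $N$.

So the expected squared move of the posterior mean of $G$ is at most $\varphi(z)^2/[\Phi(z)(1-\Phi(z))]$. This is the Fisher information of a thresholded normal, whose maximum is $2/\pi$ (see Kipnis and Duchi). By orthogonality of martingale increments, the final posterior mean has expected squared norm at most $\frac2\pi\mathbb EB$. Hence $\mathbb E\langle G,\hat g/\|\hat g\|\rangle^2\le\frac2\pi\mathbb EB+1$. Since $\|G\|$ is independent of $(g,\hat g)$, (5) follows.

Now take $D_t(y)=ty/(t+m)$, for which $r_t=m/(t+m)$, and take $T=\rho m$. Suppose the theorem held with a constant $A$ in place of $\pi/2$. Letting $m\to\infty$ and then $\delta,\eta\to0$ in (5) gives $\rho/(1+\rho)\le2A\rho/\pi$. Letting $\rho\to0$ gives $A\ge\pi/2$. ∎

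## Appendix C. Proofs of Optimality and Separation

**Proof of Theorem 2.** (a) Given the seed, the possible answer strings form a prefix-free set. Their entropy is at most $\ln2$ times their expected length. By data processing, $\mathcal R\le I(g;\hat g)\le(\ln2)\,\mathbb EB$.

(b) Let $Y=g+Z/\sqrt T$. For $D^\mu$, the risk $\mathbb E_\mu r_t(g)$ is the minimum mean squared error, which is nonincreasing in $t$. The I-MMSE identity (Guo et al., 2005) states that its integral over $[0,T]$ is $2I(g;Y)$.

Take any $\tilde g$ admissible in the definition of $\mathcal R$, with $Z$ independent of $(g,\tilde g)$. Then
$$I(g;Y)\le I(g;\tilde g)+\mathbb E\,\mathrm{KL}\big(N(g,I/T)\,\|\,N(\tilde g,I/T)\big)\le I(g;\tilde g)+T\varepsilon^2/2 .$$
Hence
$$\mathbb E L_T\le2\mathcal R+T\varepsilon^2,\qquad \mathbb E r_T\le\mathbb EL_T/T\le(1+\alpha)\varepsilon^2 .$$
Apply Theorem 1. A net of the sphere gives $\mathcal R\le m\ln(3/\varepsilon)$, which bounds $\ell$. ∎

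**Proof of Proposition 1.** Let $\Pi$ be the orthogonal projection onto the span. It has rank at most $B$ and is independent of $g$. We have $\cos^2\angle(g,\hat g)\le\|\Pi g\|^2$, whose conditional expectation is $\operatorname{tr}(\Pi\,\mathbb Egg^{\mathsf T})$. Ky Fan's maximum principle gives the claim. ∎

**Proof of Proposition 2.** One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Scale the output to lie in $\{\pm m^{-1/2}\}^m$.

First let $g$ be uniform on this cube. Given its seed, the estimator has at most $2^B$ output directions. The inner product of $g$ with each is subgaussian with variance proxy $1/m$. The maximal inequality gives $\mathbb E\cos^2\angle(g,\hat g)\le C(B+1)/m$.

A distinguisher holding $g$ can answer the queries and accept with probability $\cos^2\angle(g,\hat g)$. So the expectation for pseudorandom $g$ exceeds this bound by less than $1/m$ for large $m$. ∎

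## Appendix D. Proofs for the Complete Attack

Write $z=x-g^*$ and define
$$F(t)=-\ln\int e^{-t\|z\|^2/2}\,P(dx).$$
This function is nondecreasing and concave, with $F(0)=0$.

**Lemma 4 (Stable Denoising).** Let $K\ge1$ and $y=g^*+b+\xi$. Suppose $b$ is fixed and, for all $u$,
$$\mathbb E\exp\langle\xi,u\rangle\le\exp\frac{\|u\|^2}{4t(K+1)^2}.$$
If $y'$ solves (2) at time $t$, then
$$\big(\mathbb E\|D^P_t(y')-g^*\|^2\big)^{1/2}\le\Big(1+\frac1K\Big)\|b\|+5\sqrt{\frac{F(t)-F(t/2)}t}.$$

*Proof.* Put $\Gamma=F(t)-F(t/2)$ and $\hat z=D_t^P(y')-g^*$. Equation (2) says
$$u:=y'-g^*=(K+1)(b+\xi)-K\hat z .$$
For a probability measure $\rho$, let $\mathcal E(\rho)=\frac t2\mathbb E_\rho\|z\|^2+\mathrm{KL}(\rho\|P)$. By the Gibbs variational principle, the measure $\hat\rho$ defining $D^P_t(y')$ minimizes $\mathcal E(\rho)-t\langle u,\mathbb E_\rho z\rangle$.

Compare it with $\rho_0\propto e^{-t\|z\|^2/2}P$, for which $\mathcal E(\rho_0)=F(t)$. With $z_0=\mathbb E_{\rho_0}z$, this gives
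$$t\langle K\hat z-(K+1)b,\ \hat z-z_0\rangle\le F(t)-(K+1)t\langle\xi,z_0\rangle+\big[(K+1)t\langle\xi,\hat z\rangle-\mathcal E(\hat\rho)\big].$$
By the same principle, the bracket is at most
$$\ln\int\exp\big((K+1)t\langle\xi,z\rangle-t\|z\|^2/2\big)\,dP .$$
By Jensen's inequality and the hypothesis on $\xi$, this has expectation at most $-F(t/2)$. The hypothesis also implies $\mathbb E\xi=0$.

Set $X=(\mathbb E\|\hat z-z_0\|^2)^{1/2}$. Taking expectations and applying Cauchy–Schwarz,
$$KX^2\le X\big((K+1)\|b\|+K\|z_0\|\big)+\Gamma/t .$$
Thus $X\le(1+1/K)\|b\|+\|z_0\|+\sqrt{\Gamma/t}$. Finally, $\|z_0\|^2\le\mathbb E_{\rho_0}\|z\|^2=2F'(t)\le4\Gamma/t$ by concavity. The triangle inequality completes the proof. ∎

**Proof of Theorem 3(a).** We analyze the run in which the probes are answered as in Lemma 3. It agrees with the actual run except with probability $O(JM^{-10})$.

*Contraction.* For $a\in\Omega$, regularity gives
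$$\|(1-\lambda)a+\lambda\nu(a)-g^*\|^2\le(1-2\lambda/\kappa+\lambda^2\kappa^2)\|a-g^*\|^2\le(1-\gamma)^2\|a-g^*\|^2 .$$

*Bias and noise.* Condition on the past and on step 1 of stage $j$, and write $a=a_{j-1}$. By Lemma 3(b) and the choice of $k$, we have $y=g^*+b_j+\xi$, where $b_j$ is fixed and $\xi$ is as in Lemma 4. If the probes are made, $\hat\nu$ has mean $\hat ce+\hat\sigma w$.

Outside a rare event, Lemma 2 shows that the mean of $\hat\nu$ is within $3\sqrt\delta\,\sigma+O(M^{-2})$ of $\nu(a)$. This also holds when the probes are skipped. Since $a$ lies on the line through $e$,
$$\sigma\le\|\nu(a)-a\|\le\kappa\|a-g^*\|.\tag{6}$$
Put $h_j=(\mathbb E\|a_j-g^*\|^2)^{1/2}$. We have $3\sqrt\delta\lambda\kappa\le\gamma/4$, and $b_j$ is always bounded. Therefore
$$(\mathbb E\|b_j\|^2)^{1/2}\le(1-3\gamma/4)h_{j-1}+O(M^{-2}).$$

*Recursion.* Projection onto $\Omega$ does not increase the distance to $g^*$. Put $H_j=\sqrt{t_j}\,h_j$ and $\Gamma_j=F(t_j)-F(t_j/2)$. Both $1+1/K$ and $\sqrt{t_j/t_{j-1}}$ are at most $1+\gamma/4$. Lemma 4 and Minkowski's inequality give
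$$H_j\le(1-\gamma/4)H_{j-1}+5\sqrt{\Gamma_j}+O(1/M),\qquad H_0\le2 .$$
Since $t_j/2=t_{j-K}$, the sum of the $\Gamma_j$ telescopes:
$$\sum_{j=1}^J\Gamma_j\le KF(t_J)\le K(\Lambda+t_J\varepsilon^2/2)\le2K\Lambda .$$
Young's convolution inequality now gives $\sum_jH_j^2\le C\gamma^{-3}\Lambda$.

In particular, $h_J^2\le C\gamma^{-3}\varepsilon^2$. By (6) and Lemma 2, the expected number of probes is at most $CJ+C\kappa^2K^2\sum_jH_j^2$. There are $J=O(\kappa^4\ell)$ stages, each with one boundary search and $O(\ell^2/\delta^2)$ queries for Select. Markov's inequality gives the stated error and query bounds.

*Running time.* The map $D^P_t$ is the gradient of a convex function. Its Jacobian is $t$ times the covariance of a measure on the unit sphere, so it has norm at most $t$. Thus (2) is the optimality condition of a 1-strongly convex, $(1+Kt)$-smooth function. Gradient descent solves it to negligible error with $M^{O(1)}$ denoiser calls. That error is absorbed by the $O(1/M)$ term. ∎

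**Proof of Theorem 3(b).** Let $P$ be the law of the attack's output direction when its queries are answered by independent fair coins. For any model and any seed, the coins reproduce the true answers with probability at least $2^{-B}$. Average over the seeds on which the attack succeeds. ∎

**Proof of Proposition 3.** (a) On the ball of radius $3R$, we have $0.98\le\|\nabla S\|\le1.02$, and the normalized gradient is $2\beta$-Lipschitz. By first-order optimality it equals $g^*$ at $x^*$.

Let $e$ be the direction of $a$, and put $h=\|e-g^*\|\le2\|a-g^*\|$. We bound $\|x(a)-x^*\|$ in two cases.

- If $h\ge1/4$, then $\|x(a)-x^*\|\le3R\le12Rh$.
- If $h<1/4$, then $\langle\nabla S,e\rangle\ge0.7$ on the ball of radius $2R$, and $|S(d^*e)|\le1.02d^*h$. So the ray has a unique crossing before $2Re$, within $1.5d^*h$ of $d^*e$. Hence $\|x(a)-x^*\|\le3d^*h$.

In both cases $\|\nu(a)-g^*\|\le24\beta Rh\le\|a-g^*\|/2$. This implies Definition 2 with $\kappa=2$.

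By Taylor's theorem, $\langle g^*,x-x^*\rangle\ge-\beta\|x-x^*\|^2$ if $S(x)\ge0$, and $\langle g^*,x-x^*\rangle\le\beta\|x-x^*\|^2$ if $S(x)=0$. For $h<1/4$, the second inequality gives
$$\|x(a)\|(1-h^2/2)\le d^*(1+9\beta d^*h^2).$$
So $\|x(a)\|\le(1+h^2)d^*$.

For adversarial $x$, the first inequality gives
$$\|x\|^2\ge d^{*2}+(1-2\beta d^*)\|x-x^*\|^2 .$$
If $\|x\|\le(1+\varepsilon^2)d^*$, then $\|x-x^*\|\le2\varepsilon d^*$. Projecting $x$ onto the ball of radius $d^*$ does not increase this distance, which proves the last claim.

(b) Let $\Pi=I-g^*g^{*\mathsf T}$. By the implicit function theorem, $x(a)$ is $C^1$ near $g^*$, with derivative $d^*\Pi$ at $g^*$. So $a-\nu(a)$ vanishes at $g^*$ and has derivative
$$I-\frac{d^*}{\|\nabla S(x^*)\|}\,\Pi\,\nabla^2S(x^*)\,\Pi .$$
The second-order sufficient condition says that this symmetric matrix is positive definite. Both inequalities of Definition 2 follow near $g^*$. ∎

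**Proof of Corollary 1.** By Proposition 3(a), a successful output of the given attack has direction within $2\varepsilon$ of $g^*$. Take $P$ from Theorem 3(b). Apply Theorem 3(a) on the unit ball with $\kappa=2$, radius $2\varepsilon$ and $\Lambda=B+1$.

With probe radius $r=\omega R$, each boundary search costs $O(\ell)$ labels. The final search, to relative precision $\varepsilon^2$, costs $O(\log(R/(\varepsilon d^*)))$ labels. Proposition 3(a) converts the error in direction into the stated bound on the perturbation norm. ∎
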